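# A Converse PAC-Bayesian Theorem for Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize, up to a universal constant, all transductive bounds of the form "risk ≤ training risk + slack", for any full sample, any real-valued loss and any proportion of labeled examples. Each such bound is matched by the sum of a chained PAC-Bayesian term and a union bound over subsets of the training set. These bounds are one-sided, and can be arbitrarily smaller than the quantities described by the two-sided theory of empirical processes. We deduce a finite-sample form, sharp up to constants, of the Vapnik–Chervonenkis theorem on one-sided uniform convergence. We also show that a certificate built from disagreements on unlabeled data competes with every such bound, even one tailored to the true labels.

## 1 INTRODUCTION

A generalization bound states that no hypothesis is much worse than it looks on the training set. It need not state that no hypothesis is much better than it looks. The two statements are equivalent when the training set is a random half of the data. They differ when the training set is small: a rare set of errors can make a training risk much too high, but missing that set makes it only slightly too low.

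For two-sided deviations, the theory is complete up to constants [Bednorz and Martynek, 2022, Talagrand, 2021]. For one-sided deviations, which govern empirical risk minimization, Vapnik and Chervonenkis [1991] gave a necessary and sufficient condition for convergence to zero. Their condition is asymptotic, and does not give the size of the deviation.

The transductive PAC-Bayesian theorem of Bégin et al. [2014], which improves on Derbeko et al. [2004], makes this asymmetry visible. Its authors compare the upper bounds given by several divergences, and find that the best choice changes with the proportion of labeled examples. They also improve their bounds by measuring the disagreement between classifiers on the unlabeled examples. This raises two questions. What is the best upper bound at a given proportion? How much of it can be recovered from disagreements alone?

We answer both up to universal constants. Section 2.1 gives an explicit family of bounds, and our main result (Theorem 10) shows that every valid bound is matched by a member of this family. It follows that a one-sided deviation is always explained by truncating the losses and applying a two-sided bound, in the inductive setting as well (Corollary 11). For binary classification, the PAC-Bayesian term depends only on disagreements, and the unlabeled examples allow one to discard the other term (Corollary 12).

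### 1.1 One-Sided versus Two-Sided Bounds

We identify the *full sample* with $Z=\{1,\dots,N\}$. The *training set* $S$ is a uniformly random subset of size $m$, with $1\le m<N$, and $\beta=m/N$. For $v\in\mathbb R^N$ and $A\subseteq Z$, we write

$$v(A)=\sum_{i\in A}v(i),\qquad R_A(v)=\frac{v(A)}{|A|},\qquad \Delta_S(v)=R_Z(v)-R_S(v).$$

The positive and negative parts of $v$ are $v_+$ and $v_-$.

Let $\mathcal H$ be a finite set of hypotheses, each with a *loss vector* $\ell_h\in\mathbb R^N$. A hypothesis may be a classifier, a Gibbs classifier or a majority vote. No constant below depends on $|\mathcal H|$. A function $B:\mathcal H\to\mathbb R$ is a *valid slack* for $(\ell_h)$ if

$$\mathop{\mathbf E}_S\ \max_{h\in\mathcal H}\big[\Delta_S(\ell_h)-B(h)\big]\le 0. \tag{1}$$

The slack may depend on the whole labeled full sample. A valid slack is nonnegative, and it remains valid if a constant $\kappa_h$ is subtracted from each $\ell_h$. Slacks add when losses add.

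For losses in $[0,1]$, Equation (1) is equivalent to the usual form of a bound, up to a confidence term. Let $\Phi(S)$ be the maximum in (1). Exchanging one example changes $\Phi$ by at most $1/m$, so the Azuma–Hoeffding inequality, applied to the successive draws, gives

$$\Pr\big(\pm(\Phi-\mathbf E\Phi)\ge t\big)\le e^{-2mt^2}. \tag{2}$$

Hence a valid slack holds for all $h$ with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2m)}$. Conversely, a slack that holds for all $h$ with probability $\frac12$ becomes valid after adding $1/\sqrt m$. The bounds of Bégin et al. [2014] are of this kind, since for fixed $Z$ they confine each training risk to an interval.

**We assume from now on that $m\le N/2$.** Otherwise, with $U=Z\setminus S$, we have $\Delta_S(\ell)=\frac{N-m}{m}\Delta_U(-\ell)$, and our results apply to the set $U$ and the losses $-\ell_h$.

### 1.2 Known Results on Suprema

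We use the change of measure inequality $\mathbf E_Q\varphi\le \mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^{\varphi}$, which is an equality when $Q\propto Pe^\varphi$. We also use two deep results. In both, $L\ge1$ is a universal constant. Throughout, $\varepsilon$ is a vector of independent uniform signs.

The first result combines the Bernoulli theorem with the majorizing measure theorem.

**Theorem 1** (Bednorz and Latała [2014], Talagrand [2021, Chapter 2])**.** *Let $\mathcal T\subset\mathbb R^n$ be finite, and let $b(\mathcal T)=\mathbf E\max_{t\in\mathcal T}\langle\varepsilon,t\rangle$. There are sets $\mathcal T_k\subset\mathbb R^n$, with $|\mathcal T_0|=1$ and $|\mathcal T_k|\le2^{2^k}$, such that each $t\in\mathcal T$ can be written $t=t'+t''$ with*

$$\|t'\|_1\le L\,b(\mathcal T),\qquad\sum_{k\ge0}2^{k/2}\,\mathrm{dist}_2(t'',\mathcal T_k)\le L\,b(\mathcal T).$$

A *$p$-random* set contains each point independently with probability $p$.

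**Theorem 2** (Park and Pham [2024])**.** *Let $\mathcal R$ be a finite family of nonnegative vectors indexed by a finite set, and let $W$ be a $p$-random subset of it, with $0<p<1$. There is a family $\mathcal G$ of subsets, with $\sum_{E\in\mathcal G}p^{|E|}\le\frac12$, such that every set $A$ satisfying*

$$\max_{r\in\mathcal R}r(A)>L\ \mathbf E\max_{r\in\mathcal R}r(W) \tag{3}$$

*contains a member of $\mathcal G$.*

A random set $A$ is *$p$-spread* if $\Pr(E\subseteq A)\le p^{|E|}$ for all $E$. Such a set satisfies (3) with probability at most $\frac12$.

We need a version of Theorem 1 in which the distribution of the selected vector is prescribed. For $s>0$, let

$$\rho_s(u,v)\stackrel{\rm def}{=}\sum_i\min\{1,\ s^2(u(i)-v(i))^2\}.$$

Note that $\rho_s(u,v)\le2\rho_s(u,w)+2\rho_s(w,v)$ and $\rho_{2s}\le4\rho_s$. For a finitely supported distribution $\mu$ on vectors, let

$$F_\mu(s)\stackrel{\rm def}{=}-\mathop{\mathbf E}_{u\sim\mu}\ln\mathop{\mathbf E}_{v\sim\mu}e^{-\rho_s(u,v)},$$

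and let $b(\mu)$ be the maximum of $\mathbf E\langle\varepsilon,u\rangle$ over all couplings of $\varepsilon$ and $u\sim\mu$.

**Lemma 3.** *If $\mu$ has finite support and rational weights, then*

$$\int_0^\infty F_\mu(s)\,\frac{ds}{s^2}\le54L\,b(\mu).$$

*Proof.* We first show that any distribution $\pi$ on a finite set $\mathcal T$ satisfies

$$\int_0^\infty F_\pi(s)\,\frac{ds}{s^2}\le54M,\qquad M=L\,b(\mathcal T). \tag{4}$$

If $M=0$, then $\mathcal T$ is a single point and $F_\pi=0$. Otherwise, apply Theorem 1 and let $e_k(t)=\mathrm{dist}_2(t'',\mathcal T_k)$. Given $s$, let $k(t)$ be the least $k$ with $s\,e_k(t)\le2^{k/2}$, and let $w(t)$ be a point of $\mathcal T_{k(t)}$ nearest to $t''$. Partition $\mathcal T$ according to the value of $(k(t),w(t))$, and let $\mathrm{Ent}$ be the entropy of this partition under $\pi$. Restricting the inner expectation to the cell of $t$ and using Jensen's inequality, we get

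$$F_\pi(s)\le\mathrm{Ent}+4\,\mathbf E\,\rho_s(t,w(t))\le\mathrm{Ent}+8\,\mathbf E\,s^2e_{k(t)}(t)^2+8\,\mathbf E\,\rho_s(t',0).$$

Since $\int_0^\infty\min\{1,s^2x^2\}s^{-2}ds=2|x|$, the last term contributes at most $16M$ to the integral.

For $s\le1/M$, we have $k(t)=0$ for all $t$, so $\mathrm{Ent}=0$, and the middle term contributes at most $8M$.

For $s>1/M$, give each cell with index $k$ the weight $2^{-k-1-2^k}$. These weights sum to at most one, so $\mathrm{Ent}\le2\,\mathbf E\,2^{k(t)}$. The first two terms are thus at most $10\,\mathbf E\,2^{k(t)}$. Moreover, $k(t)=k\ge1$ implies $s\,e_{k-1}(t)>2^{(k-1)/2}$. Hence

$$\int_{1/M}^\infty2^{k(t)}\frac{ds}{s^2}\le M+\sum_{k\ge1}2^k\,2^{-(k-1)/2}e_{k-1}(t)\le3M.$$

This proves (4).

Now let $q$ be the size of the support of $\mu$, and let $n$ be a multiple of the denominators of its weights. Let $\mathcal T$ consist of the concatenations of $n$ vectors whose empirical distribution is $\mu$, and let $\pi$ be uniform on $\mathcal T$. A uniformly chosen block of the maximizer in $b(\mathcal T)$ has law $\mu$, so $b(\mathcal T)\le n\,b(\mu)$.

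The set $\mathcal T$ is the most probable of at most $(n+1)^q$ type classes, so $\mu^{\otimes n}\ge(n+1)^{-q}\pi$. For every $t\in\mathcal T$, we also have $-\ln\mathbf E_{v\sim\mu^{\otimes n}}e^{-\rho_s(t,v)}=nF_\mu(s)$. Therefore

$$nF_\mu(s)\le F_\pi(s)+q\ln(n+1).$$

Integrate over $s\ge s_0$, use (4), and divide by $n$. Then let $n\to\infty$ and $s_0\to0$. □

## 2 ONE-SIDED PAC-BAYESIAN THEORY

### 2.1 A Chained General Theorem

Fix constants $\kappa_h$, and let $f_h=\ell_h-\kappa_h$. We will use both $\kappa_h=0$ and the *centered* choice $\kappa_h=R_Z(\ell_h)$. Given a prior $P$ on $\mathcal H$, define

$$K_s(h)\stackrel{\rm def}{=}\min_Q\Big[\mathrm{KL}(Q\|P)+\beta\mathop{\mathbf E}_{h'\sim Q}\rho_s(f_h,f_{h'})\Big]=-\ln\mathop{\mathbf E}_{h'\sim P}e^{-\beta\rho_s(f_h,f_{h'})}, \tag{5}$$

$$\Gamma_P(h)\stackrel{\rm def}{=}\frac1m\int_0^\infty K_s(h)\,\frac{ds}{s^2}. \tag{6}$$

Thus $K_s(h)$ is the PAC-Bayesian cost of describing $f_h$ at resolution $1/s$. For losses in $[0,1]$ and $\kappa_h=0$, we have $K_s(h)\le\min\{ms^2,\ln\frac1{P(h)}\}$, so that $\Gamma_P(h)\le2\sqrt{\ln(1/P(h))/m}$.

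We attach to each $h$ a *smoothed loss* $a_h$. Choose an integer $j_0<0$ such that $3\sqrt m\,2^{j_0}\|f_h-f_{h'}\|_\infty\le1$ for all $h,h'$. Let $Q_{j_0}=P$. For $j>j_0$, let $Q_j$ be the minimizer in (5) at $s=2^j$. Draw $h_j\sim Q_j$ independently, and write $v_j=f_{h_j}$. For $j>j_0$, set

$$u_j(i)=\big(v_j(i)-v_{j-1}(i)\big)\cdot I\Big[\,|v_k(i)-v_{k-1}(i)|\le2^{-k}\text{ for all }j_0<k\le j\,\Big],$$

where $I[\cdot]$ is the indicator function. Finally, let

$$a_h\stackrel{\rm def}{=}\mathbf E\Big[v_{j_0}+\sum_{j>j_0}u_j\Big].$$

At each example, the chain is followed until it makes a step that is too large. In particular, $a_h(i)$ is an average of the values $f_{h'}(i)$.

**Theorem 4.** *For any prior $P$ on $\mathcal H$,*

*a) $R_Z(|f_h-a_h|)\le96\,\Gamma_P(h)$ for all $h$;*

*b) $32\,\Gamma_P$ is a valid slack for $(a_h)$, and also for $(-a_h)$.*

*Proof.* Let $c_j=\mathrm{KL}(Q_j\|P)+\beta\,\mathbf E\,\rho_{2^j}(f_h,v_j)$. For $j>j_0$, we have $c_j=K_{2^j}(h)$. We also have $c_{j_0}\le2K_{2^{j_0}}(h)$, because $-\ln\mathbf Ee^{-X}\ge\frac12\mathbf EX$ when $0\le X\le1$. As $K_s$ is nondecreasing in $s$,

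$$\sum_{j\ge j_0}2^{-j}c_j\le4m\,\Gamma_P(h). \tag{7}$$

For (a), fix $i$, and let $\sigma>j_0$ be the first $j$ such that $|f_h(i)-v_j(i)|>2^{-j}/3$. No step before $\sigma$ is too large. If $\sigma=\infty$, the chain therefore converges to $f_h(i)$. Otherwise it reaches $v_{\sigma-1}(i)$, and its limit differs from $f_h(i)$ by at most

$$\tfrac232^{-\sigma}+\sum_{j\ge\sigma}2^{-j}=\tfrac832^{-\sigma}\le24\sum_{j>j_0}2^{-j}\min\{1,\ 4^j(f_h(i)-v_j(i))^2\}.$$

Average over $i$ and over the chain, and use (7).

For (b), fix a sign. Sampling without replacement has smaller exponential moments than sampling with replacement [Hoeffding, 1963, Theorem 4]. Together with $e^x\le1+x+x^2$ on $[-1,1]$, this gives $\mathbf E_S\,e^{\pm m\Delta_S(w)}\le e^{mR_Z(w^2)}$ whenever $\|w\|_\infty\le1$. Hence

$$M_j(S)=\mathop{\mathbf E}_{h_{j_0},\dots,h_j\sim P}\exp\big(\pm m\Delta_S(2^ju_j)-mR_Z(4^ju_j^2)\big)$$

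has expectation at most one. It does not depend on $h$, and $|\ln M_j|\le3m$.

Under the distributions $Q_k$, we have

$$m\,\mathbf E\,R_Z(4^ju_j^2)\le\beta\,\mathbf E\,\rho_{2^j}(v_j,v_{j-1})\le2c_j+8c_{j-1}.$$

The change of measure inequality then gives

$$\pm m\Delta_S(\mathbf Eu_j)\le2^{-j}\Big[2c_j+8c_{j-1}+\sum_{k=j_0}^jc_k+\ln M_j(S)\Big].$$

Summing over $j>j_0$ and using (7), we obtain, for all $h$,

$$\pm m\Delta_S(a_h)-32m\,\Gamma_P(h)\le\pm m\Delta_S(\mathbf Ev_{j_0})+\sum_{j>j_0}2^{-j}\ln M_j(S).$$

The right-hand side does not depend on $h$, and its expectation is at most zero. □

The remainder splits into *peaks* $p_h=(f_h-a_h)_+$ and *dips* $r_h=(a_h-f_h)_+$. They play different roles, since

$$\Delta_S(\ell_h)\le\Delta_S(a_h)+R_Z(p_h)+R_S(r_h). \tag{8}$$

Peaks cost only their average, whereas dips are harmful if the training set falls into them. We control the latter by a union bound. Given weights $\lambda(E)\ge0$ on the subsets of $Z$, define

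$$\Lambda_\lambda(r)\stackrel{\rm def}{=}\frac1m\Big[\sum_{E\subseteq Z}\lambda(E)\beta^{|E|}+\max_{|V|\le m}\Big(r(V)-\sum_{E\subseteq V}\lambda(E)\Big)\Big]. \tag{9}$$

**Corollary 5.** *For any prior $P$ and any weights $\lambda$, the slack*

$$B_{P,\lambda}(h)\stackrel{\rm def}{=}128\,\Gamma_P(h)+\Lambda_\lambda(r_h)$$

*is valid for $(\ell_h)$.*

*Proof.* Taking $V=S$ in (9) shows that

$$R_S(r_h)-\Lambda_\lambda(r_h)\le\frac1m\sum_E\lambda(E)\big(I[E\subseteq S]-\beta^{|E|}\big).$$

The right-hand side does not depend on $h$, and its expectation is at most zero because $S$ is $\beta$-spread. Combine this with (8) and Theorem 4. □

### 2.2 The Converse Theorem

We now start from an arbitrary valid slack, and construct first $P$ and then $\lambda$. The next lemma transfers a slack to samples of other sizes.

**Lemma 6.** *Let $B$ be valid for vectors $f_h$ with $R_Z(f_h)=0$. Let $W$ be a random subset of $Z$ that is uniform given its size, and let $\theta(W)=\max\{\frac{|W|}m,\frac{N-|W|}{N-m}\}$. Then*

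$$\mathbf E\max_h\big[-f_h(W)-m\,\theta(W)B(h)\big]\le0.$$

*Proof.* Obtain $S$ from $W$ by adding or removing uniformly chosen points. Since $f_h(Z)=0$, in both cases $f_h(W)=\theta(W)\,\mathbf E[f_h(S)\mid W]$. The maximum is thus at most $m\,\theta(W)\,\mathbf E[\Phi(S)\mid W]$, where $\Phi$ is the maximum in (1). Given $|W|$, the set $S$ is uniform, and the result follows. □

Symmetrization compares the training set with a second sample. In a converse, this requires control of the second sample in the opposite direction, which a one-sided slack does not provide. We avoid the difficulty by letting the hypothesis depend on how a doubled sample is split, while keeping it *independent of the doubled sample itself*.

**Theorem 7.** *Let $B$ be valid for $(\ell_h)$. With the centered choice of $\kappa_h$, there is a prior $P$ such that*

$$\forall h\in\mathcal H:\quad\Gamma_P(h)\le432L\,B(h).$$

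*For losses in $[0,1]$ and $\kappa_h=0$, the same holds with $B(h)+1/\sqrt m$ in place of $B(h)$.*

*Proof.* Consider first the centered choice. Fix a distribution $\nu$ on $\mathcal H$ with rational weights. Let $T$ be a $2\beta$-random subset of $Z$, and let $\mu_T$ be the law of the restriction of $f_h$ to $T$ when $h\sim\nu$.

Given $T$, draw $h\sim\nu$ and uniform signs $(\varepsilon_i)_{i\in T}$ from any coupling. Then $W=\{i\in T:\varepsilon_i=-1\}$ is a $\beta$-random set, and

$$\sum_{i\in T}\varepsilon_if_h(i)=f_h(T)-2f_h(W).$$

The conditional law of $h$ given $T$ is always $\nu$. So $h$ is independent of $T$, and $\mathbf Ef_h(T)=0$. Also, $\theta(W)\le2+|T|/m$, which has expectation $4$ and is independent of $h$. Lemma 6 therefore gives

$$\mathbf E\sum_{i\in T}\varepsilon_if_h(i)\le2m\,\mathbf E[\theta(W)B(h)]\le8m\mathop{\mathbf E}_{h\sim\nu}B(h). \tag{10}$$

Choosing an optimal coupling for each $T$, we get $\mathbf E\,b(\mu_T)\le8m\,\mathbf E_\nu B$.

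Next, for numbers $x_i\in[0,1]$,

$$\mathop{\mathbf E}_Te^{-\sum_{i\in T}x_i}=\prod_i\big(1-2\beta(1-e^{-x_i})\big)\le e^{-\beta\sum_ix_i}.$$

By Jensen's inequality, it follows that $\mathbf E_TF_{\mu_T}(s)\ge\mathbf E_{h\sim\nu}K_s(h)$, where $K_s$ is computed with the prior $\nu$. Lemma 3 now yields

$$\mathbf E_\nu\Gamma_\nu\le\frac{54L}{m}\,\mathbf E\,b(\mu_T)\le432L\ \mathbf E_\nu B. \tag{11}$$

The map $P\mapsto\Gamma_P(h)$ is convex by (5). It is continuous by dominated convergence, since $K_s(h)\le\beta\max_{h'}\rho_s(f_h,f_{h'})$. Hence (11) holds for every $\nu$, and the minimax theorem gives

$$\min_P\max_h\big[\Gamma_P(h)-432L\,B(h)\big]=\max_\nu\min_P\mathbf E_\nu\big[\Gamma_P-432L\,B\big]\le0.$$

For uncentered losses in $[0,1]$, the left-hand side of (10) increases by $\mathbf E\big[(R_Z(\ell_h)-\frac12)\sum_{i\in T}\varepsilon_i\big]\le\sqrt m$. The rest of the proof is unchanged. □

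A valid slack controls the difference $r_h-p_h$ on the training set. To control $r_h$ alone, we must rule out that large dips are always hidden by large peaks.

**Lemma 8.** *If $B'$ is valid for $(-t_h)$, then*

$$\mathbf E\max_h\big[R_S((t_h)_+)-4B'(h)-4R_Z(|t_h|)\big]\le0.$$

*Proof.* List $S$ in random order as $z_1,\dots,z_m$. Let $\eta_1,\dots,\eta_m$ be independent fair bits, and let $W=\{z_k:\eta_k=1\}$. Here $\theta(W)\le2$ and $|W|\le m$. Lemma 6, applied to the vectors $R_Z(t_h)-t_h$, gives

$$\mathbf E\max_h\Big[\sum_{k=1}^m\eta_kt_h(z_k)-2mB'(h)-mR_Z((t_h)_+)\Big]\le0.$$

Let $y_h=2R_Z((t_h)_-)$. We replace each term $\eta_kt_h(z_k)$ in turn by $\eta_k(t_h)_+(z_k)-y_h$, and show that the expectation does not increase.

Condition on all $(z_l,\eta_l)$ with $l\ne k$. Let $O(h)$ be the sum of all the other terms in the bracket, and let $h_0$ maximize $O(h)-y_h$.

If $\eta_k=0$, the old maximum is at least $O(h_0)$ and the new one is $O(h_0)-y_{h_0}$. The maximum thus decreases by at least $y_{h_0}$.

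If $\eta_k=1$, the old maximum is at least $O(h_0)-(t_{h_0})_-(z_k)$. Since $x_+=\max\{0,x\}$, the new maximum is at most the larger of $O(h_0)$ and the old one. The maximum thus increases by at most $(t_{h_0})_-(z_k)$. As $z_k$ is uniform on $N-m+1\ge N/2$ points, the average increase is at most $y_{h_0}$.

The two cases are equally likely, so the replacement does not increase the expectation. After $m$ replacements, we obtain

$$\mathbf E\max_h\big[(t_h)_+(W)-2mB'(h)-2mR_Z(|t_h|)\big]\le0.$$

The set $S\setminus W$ has the same law as $W$. Add the two inequalities and divide by $m$. □

**Lemma 9.** *Let $r_h\ge0$ satisfy $\mathbf E\max_h[R_S(r_h)-c(h)]\le0$. Then there are weights $\lambda$ such that $\Lambda_\lambda(r_h)\le6L\,c(h)$ for all $h$.*

*Proof.* Let $p=\beta/3$. We first show that if $(h,A,W)$ is random, where $W$ is $p$-random, $A\subseteq W$ and $|A|\le m$, then

$$\mathbf E\,r_h(A)\le2m\,\mathbf E\,c(h). \tag{12}$$

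If $|W|\ge m$, choose a set $S'$ of size $m$ with $A\subseteq S'\subseteq W$. Otherwise, complete $W$ to a set $S'$ of size $m$ uniformly at random. Each value of $S'$ has probability at most $p^m+\binom Nm^{-1}\le2\binom Nm^{-1}$, because $\binom Nmp^m\le(e/3)^m$. The uniform law is therefore an equal mixture of the law of $S'$ and another law. Using an independent fair coin, we obtain a uniform $S$ that equals $S'$ on heads. Then $m\,\mathbf Ec(h)\ge\mathbf Er_h(S)\ge\frac12\mathbf Er_h(A)$, which is (12).

Now let $(h,V)$ be any random pair such that $V$ is $\beta$-spread and $|V|\le m$. We claim that

$$\mathbf E\,r_h(V)\le6Lm\,\mathbf E\,c(h). \tag{13}$$

Keep each point of $V$ with probability $\frac13$, to get a $p$-spread set $A$. Place $n$ independent copies of $(h,A)$ on $n$ disjoint copies of $Z$. The union $A^{(n)}$ of these sets is $p$-spread.

Fix $\gamma>0$. Let $\mathcal R$ consist of all concatenations $(r_{h_1}\mathbf 1_{A_1},\dots,r_{h_n}\mathbf 1_{A_n})$ with $|A_k|\le m$ and $\sum_kc(h_k)\le n(\mathbf Ec(h)+\gamma)$. Let $W^{(n)}$ be a $p$-random set with blocks $W_k$. Applying (12) to the triples $(h_k,A_k\cap W_k,W_k)$ given by the maximizer, we get

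$$\mathbf E\max_{r\in\mathcal R}r(W^{(n)})\le2mn(\mathbf Ec(h)+\gamma).$$

By Theorem 2, $\max_{r\in\mathcal R}r(A^{(n)})$ is at most $L$ times this bound with probability at least $\frac12$. By the law of large numbers, it is at least $n(\mathbf Er_h(A)-\gamma)$ with probability tending to one. Let $n\to\infty$ and $\gamma\to0$. Since $\mathbf Er_h(V)=3\,\mathbf Er_h(A)$, we obtain (13).

Finally, consider the linear program that maximizes $\mathbf E[r_h(V)-6Lm\,c(h)]$ over distributions of $(h,V)$ with $|V|\le m$, subject to $\Pr(E\subseteq V)\le\beta^{|E|}$ for all $E$. It is feasible, and its value is at most zero by (13). Its optimal dual multipliers $\lambda(E)\ge0$ satisfy, for all $h$ and all $|V|\le m$,

$$r_h(V)-6Lm\,c(h)-\sum_{E\subseteq V}\lambda(E)+\sum_E\lambda(E)\beta^{|E|}\le0.\qquad\square$$

We can now prove the main result.

**Theorem 10.** *There is a universal constant $C$ with the following property. For any $m\le N/2$, any finite family of loss vectors $\ell_h\in\mathbb R^N$, and any valid slack $B$, there are a prior $P$ and weights $\lambda$ such that, with the centered choice of $\kappa_h$,*

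$$\forall h\in\mathcal H:\quad B_{P,\lambda}(h)\le C\,B(h).$$

*In particular,*

$$\mathbf E\max_h\Delta_S(\ell_h)\ \le\ \inf_{P,\lambda}\max_hB_{P,\lambda}(h)\ \le\ C\ \mathbf E\max_h\Delta_S(\ell_h).$$

*Proof.* Take $P$ from Theorem 7, and let $t_h=a_h-f_h$. By Theorem 4(b), the slack $B+32\Gamma_P$ is valid for $(-t_h)$. Lemma 8 and Theorem 4(a) give

$$\mathbf E\max_h\big[R_S(r_h)-4B(h)-512\,\Gamma_P(h)\big]\le0. \tag{14}$$

Lemma 9 provides weights such that $B_{P,\lambda}\le128\Gamma_P+6L(4B+512\Gamma_P)\le CB$. For the last statement, use Corollary 5 and the fact that $\mathbf E\max_h\Delta_S(\ell_h)$ is the smallest valid constant slack. □

### 2.3 A Finite-Sample Vapnik–Chervonenkis Theorem

A common way to prove a one-sided bound is to replace each loss by a smaller, better behaved function, and then to apply a two-sided bound. The next result shows that this method never loses more than a constant factor.

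Write $G(\ell)=\mathbf E\sup_h\Delta_S(\ell_h)$. In the inductive setting, $S=(z_1,\dots,z_m)$ is drawn *i.i.d.* from a distribution $D$, and $R_D$ replaces $R_Z$. There, we also define

$$\mathrm{Rad}(g)=\mathbf E\sup_h\frac1m\sum_{k=1}^m\varepsilon_k\big(g_h(z_k)-R_D(g_h)\big).$$

**Corollary 11.** *There is a universal constant $C$ such that the following hold, with infima over all families satisfying $g_h\le\ell_h$ pointwise.*

*a) In the transductive setting,*

$$G(\ell)\le\inf_g\Big[\max_hR_Z(\ell_h-g_h)+G(g)+G(-g)\Big]\le C\,G(\ell).$$

*b) In the inductive setting, for any $D$ and $m$, and for any finite integrable family or countable uniformly bounded family of losses,*

$$\tfrac12G(\ell)\le\inf_g\Big[\sup_hR_D(\ell_h-g_h)+\mathrm{Rad}(g)\Big]\le C\,G(\ell).$$

*Proof.* The left inequality of (a) follows from $\Delta_S(\ell_h)\le R_Z(\ell_h-g_h)+\Delta_S(g_h)$ and $G(-g)\ge0$. For the right one, run the proof of Theorem 10 with $B\equiv G(\ell)$, and let

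$$g_h=\ell_h-p_h=\kappa_h+a_h-r_h.$$

Then $\Delta_S(g_h)\le\Delta_S(a_h)+R_S(r_h)$ and $-\Delta_S(g_h)\le-\Delta_S(a_h)+R_Z(r_h)$. Theorem 4, Theorem 7 and Equation (14) bound all three terms by a multiple of $G(\ell)$.

For (b), symmetrization gives $G(g)\le2\,\mathrm{Rad}(g)$. Conditioning on the signs and using Jensen's inequality gives $\mathrm{Rad}(g)\le G(g)+G(-g)$. It thus suffices to extend the right inequality of (a).

Suppose first that $\mathcal H$ and the support of $D$ are finite. Take full samples with $N\to\infty$ whose proportions tend to $D$. The law of the $m$ drawn values tends to $D^m$ in total variation. The value $g_h(i)$ constructed above depends on $i$ only through the losses at $i$, and its magnitude is at most $3\max_h\|\ell_h\|_\infty$. Hence (a) passes to the limit.

For general $D$ and finite $\mathcal H$, let $\ell'_h$ be conditional expectations of $\ell_h$ on a finite partition, with $R_D(\max_h|\ell_h-\ell'_h|)\le\gamma$. Given $g'_h\le\ell'_h$, take $g_h=g'_h+\ell_h-\ell'_h$. Each term changes by at most $2\gamma$, and $\gamma$ is arbitrary.

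For a countable uniformly bounded family, construct $g^{(n)}$ for the first $n$ hypotheses, with error at most $1/n$. These functions are uniformly bounded. A diagonal subsequence therefore converges weakly in $L^2(D)$, for every $h$, to some $g_h\le\ell_h$. On each finite subfamily, the expression in (a) is convex and continuous, hence weakly lower semicontinuous. Monotone convergence completes the proof. □

### 2.4 Relation with Previous Works

Vapnik and Chervonenkis [1991] proved that a bounded class has one-sided uniform convergence if and only if it can be approximated from below by classes of arbitrarily small entropy rate; see also Vapnik [1998]. The idea of minorants in Corollary 11 is theirs. Our result holds at each sample size, with universal constants, and allows unbounded losses. Truncation is also central to lower-tail bounds under weak moment assumptions [Mendelson, 2015, Oliveira, 2016], where it serves as a sufficient condition.

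The closest quantitative result is the decomposition theorem for empirical and selector processes [Bednorz and Martynek, 2022, Talagrand, 2021]. It splits a class into a part controlled by chaining and a part whose *absolute values* are small on the sample. It is stated in terms of the two-sided supremum, which can exceed the one-sided one by a factor of order $N/m$ (Section 3). For transduction, Tolstikhin et al. [2015] compared the supremum with a permutational Rademacher complexity when $m=N/2$, where the two directions coincide. El-Yaniv and Pechyony [2009] and Yang [2026] give upper bounds at other proportions.

Several of our tools are borrowed. The truncated distances, the stopped chain and the averaging over $T$ by Jensen's inequality come from the proof of the decomposition theorem. Chained PAC-Bayesian bounds are due to Audibert and Bousquet [2007]. Prescribing the law of the maximizer goes back to Fernique (see Talagrand [2021]), and the lifting to type classes was used by Liu [2025] for Gaussian processes. To the best of our knowledge, a version for random signs is due to Liu and Zadik [2026], and we claim no novelty for Lemma 3. Lemma 9 is a dual form of Theorem 2, and Lemma 8 is modeled on the proof of the contraction principle [Ledoux and Talagrand, 1991].

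Our contribution is the one-sided converse. It rests on two facts: the coupling in Theorem 7 extracts the whole chaining functional from one direction only, and Lemma 8 separates dips from peaks.

### 2.5 Bounds from the Unlabeled Examples

We return to binary classifiers with the zero-one loss, and take $\kappa_h=0$. Let $d(h,h')$ be the fraction of the full sample on which $h$ and $h'$ disagree. Then $\beta\rho_s(\ell_h,\ell_{h'})=m\min\{1,s^2\}\,d(h,h')$, so that

$$\Gamma_P(h)=-\frac1m\int_0^\infty\ln\mathop{\mathbf E}_{h'\sim P}e^{-m\min\{1,s^2\}\,d(h,h')}\,\frac{ds}{s^2}.$$

No label appears in this expression. Let $Q_h(h')\propto P(h')e^{-m\,d(h,h')}$, and let $G_{Q_h}$ be the corresponding Gibbs classifier. It too is determined by the unlabeled data.

**Corollary 12.** *Fix the unlabeled full sample and a finite set $\mathcal H$ of binary classifiers.*

*a) For any prior $P$, any labeling and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

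$$\forall h:\quad\big|R_Z(h)-R_S(G_{Q_h})\big|\le33\,\Gamma_P(h)+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*b) Suppose that, for a single labeling, the inequalities $R_Z(h)\le R_S(h)+B(h)$ hold simultaneously with probability at least $\frac12$. Then some prior satisfies*

$$\forall h:\quad\Gamma_P(h)\le432L\Big(B(h)+\frac2{\sqrt m}\Big).$$

*Proof.* For losses in $\{0,1\}$, every step with $j\le0$ is taken, and $u_j=0$ for $j\ge1$. Thus $a_h$ is the loss vector of $G_{Q_h}$. Moreover,

$$|R_Z(\ell_h)-R_Z(a_h)|\le\mathop{\mathbf E}_{h'\sim Q_h}d(h,h')\le K_1(h)/m\le\Gamma_P(h).$$

Part (a) follows from Theorem 4(b) and Equation (2). In part (b), the slack $B+1/\sqrt m$ is valid by (2), and Theorem 7 applies. □

Hence a one-sided bound for *one* labeling yields a two-sided certificate for *every* labeling. Among constant slacks, no knowledge of that labeling is needed to find the prior, since minimizing $\max_h\Gamma_P(h)$ is a convex program on the unlabeled data. Using unlabeled disagreements to pass to a nearby classifier is an idea of Kääriäinen [2005], related to the covering argument of Benedek and Itai [1991].

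## 3 TWO EXAMPLES

Suppose first that the error sets of the classifiers are all the subsets of $Z$ of size $m$. One of them avoids $S$, and one of them equals $S$. Hence $G(\ell)=\beta$, whereas $G(-\ell)=1-\beta$. A two-sided bound on these losses is therefore almost vacuous when $m\ll N$.

Corollary 5 gives the right order. Take the uniform prior and $\kappa_h=0$. All disagreements are at most $2\beta$, so $\Gamma_P\le4\beta$. By symmetry, $a_h$ is constant outside the error set of $h$, and its total mass is $m$. Thus $r_h\le m/(N-m)\le2\beta$, and $\lambda=0$ gives $B_{P,\lambda}\le514\beta$.

Now reverse all the labels. The disagreements and $\Gamma_P$ are unchanged, but some classifier is correct exactly on $S$, so $G(\ell)=1-\beta$. The term $\Lambda_\lambda$ therefore cannot be removed from a bound based on $R_S(h)$. The certificate of Corollary 12 replaces $R_S(h)$ by $R_S(G_{Q_h})$, and keeps a width of order $\beta+1/\sqrt m$ under both labelings.

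## 4 CONCLUSION

Every valid one-sided slack in transduction is matched, up to a universal constant, by a chained PAC-Bayesian term and a union bound on the dips of the loss. This gives a finite-sample characterization of one-sided uniform convergence in both the transductive and inductive settings. For binary classification, it also identifies what the unlabeled examples provide: they determine the first term, and they allow one to avoid the second.

Our constants are large, so these bounds do not replace those of Bégin et al. [2014] in numerical work. The constant of Theorem 10 multiplies the slack, and the theorem says little when the slack is comparable to the risk itself, as in bounds restricted to zero training error. It also does not cover slacks that depend on the training set other than through $R_S(h)$.
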